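# THE ORACLE COMPLEXITY OF ESCAPING ONE-SIDED SADDLE POINTS IN NONCONVEX–STRONGLY-CONCAVE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For nonconvex–strongly-concave minimax problems with an $\ell$-Lipschitz gradient, polynomially many oracle calls suffice to find a Goldstein approximate second-order stationary point of the primal function. This guarantee excludes a saddle only if some direction has curvature below $-\varepsilon$ throughout a ball around it. We study saddles for which this holds only on a convex cone. Let $\theta$ be the diameter of the cone's set of unit normals, so that $\theta=0$ for a half-space. Put $\Lambda=\kappa\ell\theta^2/\varepsilon$, where $\kappa$ is the condition number, and let $n$ be the primal dimension. When $\varepsilon/\ell$ is below an absolute constant, every randomized first-order method needs $\exp(\Omega(n\min\{1,\Lambda\}))$ calls to get below such a saddle with probability $2/3$. When $\Lambda$ is below an absolute constant, we give a gradient-only method that does so with $\mathrm{poly}(n,\kappa\ell/\varepsilon)\exp(\mathcal O(n\Lambda))$ calls. The same method finds approximate stationary points that avoid all such saddles. Thus the Goldstein guarantee extends from balls to half-balls at polynomial cost, while for narrower cones the condition number enters the exponent.

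## 1 INTRODUCTION

We study nonconvex–strongly-concave (NC–SC) problems

$$\min_{x\in\mathbb R^n}P(x),\qquad P(x):=\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}$$

in which $\nabla f$ is Lipschitz but $f$ need not be twice differentiable. With a Lipschitz Hessian, second-order stationary points (SOSPs) of $P$ can be computed efficiently (Luo et al., 2022). Without one, Guan & So (2026a) and Lei et al. (2026) compute Goldstein approximate SOSPs in minimization. Anonymous (2026) carries this over to (1.1) with the Smoothed Minimax Cubic Newton method (SMCN).

The second experiment of Anonymous (2026) suggests that more is possible. It starts next to $\bar x=(0,0,0.8)$, where locally

$$P(x)=10x_1^2+0.1x_2^2-(0.8-x_3)_+^2/400.\tag{1.2}$$

The negative curvature lies on one side of a hyperplane, and SMCN is observed to escape. The Goldstein guarantee does not explain this. The generalized Hessian at $\bar x$ contains $\mathrm{diag}(20,0.2,0)$, so $\bar x$ is already an exact Goldstein SOSP. This leads to our question.

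> *On how narrow a cone can the negative curvature be confined before escape stops being tractable?*

We answer it for convex cones in terms of one number, the *defect* $\theta$, which is the diameter of the set of unit normals. A half-space has defect $0$. A wedge (an intersection of two half-spaces) with opening angle $\pi-\varphi$ has defect $2\sin(\varphi/2)$. When $\varepsilon/\ell$ and $\Lambda=\kappa\ell\theta^2/\varepsilon$ are below absolute constants, escape with probability $2/3$ costs $\exp(\Theta(n\Lambda))$ oracle calls, up to polynomial factors.

For example, fix a large ratio $\ell/\varepsilon$ and take a wedge with opening $\pi-n^{-1/2}$. Escape takes polynomially many calls if $\kappa$ is bounded, and $e^{\Theta(n)}$ calls if $\kappa=n$. Table 1 summarizes the bounds.

Table 1: Oracle calls needed to avoid saddles, for a fixed initial gap and small $\varepsilon_1=\delta=\varepsilon$ in the upper bounds.

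| Result | Region of negative curvature | Oracle calls |
|---|---|---|
| SMCN (Anonymous, 2026) | Ball | $\widetilde{\mathcal O}(\kappa^{8.5}\ell^8n^2\varepsilon^{-9}+\kappa^{6.5}\ell^6n^3\varepsilon^{-7})$ |
| Corollary 4.1\* | Half-ball | $\widetilde{\mathcal O}(\kappa^{4.5}\ell^4n^3\varepsilon^{-7})$ |
| Theorem 4.1\* | Cone with $\Lambda\le1/3200$ | $\widetilde{\mathcal O}(\kappa^{4.5}\ell^4n^3\varepsilon^{-7})\,e^{\mathcal O(n\Lambda)}$ |
| **Theorem 5.1**† | Any convex cone | $e^{\Omega(n\min\{1,\Lambda\})}$ |

\* With success probability $2/3$.
† For escape from a given saddle, with $\varepsilon\le10^{-10}\ell$.

Several earlier results are related. Guan & So (2026b) prove an $\Omega(n)$ lower bound for computing Goldstein SOSPs deterministically. Simchowitz et al. (2017) prove an $\Omega(\log n)$ bound for randomized eigenvector search. For first-order stationarity in (1.1), the lower bounds grow as $\sqrt\kappa$ (Li et al., 2021; Zhang et al., 2021). Davis & Drusvyatskiy (2019) exhibit a $C^1$ saddle that has a cone of negative curvature and traps gradient descent. Yun et al. (2019) test curvature cone by cone for explicitly given ReLU networks. We know of no earlier oracle bound in terms of the shape of the cone.

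We borrow three ideas. Hiding a descent region along a random direction is standard, and the closest use is by Kornowski & Shamir (2021). Estimating a smoothed Hessian from gradients follows Guan & So (2026a) and Anonymous (2026). Negative-curvature steps with random signs appear, for example, in Li & Wright (2023). Our contributions are the hard instance and an optional-stopping argument that shows when random signs carry a walk deep into an unknown cone.

## 2 PRELIMINARIES

**Notation.** Norms are Euclidean or spectral. The sets $\mathbb B^n$ and $\mathbb S^n$ are the unit ball and sphere of $\mathbb R^n$, and $\mathrm{Sym}(A)=(A+A^\top)/2$. "$L$-smooth" means having an $L$-Lipschitz gradient. The letters $c,C$ denote positive absolute constants. An oracle call returns $f(x,y)$ and $\nabla f(x,y)$. Throughout, $n\ge3$, $0<\varepsilon\le\ell$, and the following holds.

**Assumption 2.1.** The function $f$ is $\ell$-smooth and $\mu$-strongly concave in $y$, and $P$ is bounded below.

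Put $\kappa=\ell/\mu\ge1$ and $L=(\kappa+1)\ell$. The maximizer $y^\star(x)$ is $\kappa$-Lipschitz, $P$ is $L$-smooth, and $\nabla P(x)=\nabla_xf(x,y^\star(x))$ (Lin et al., 2020, Lemma 4.3). Also, $P+\frac\ell2\|\cdot\|^2$ is convex, being a maximum of convex functions.

### 2.1 SADDLE POINTS ON CONES

A *cone* always means a nonempty open convex cone. Fix a cone $K\ne\mathbb R^n$.

**Definition 2.1.** A point $\bar x$ is *$(K,\varepsilon,\delta)$-concave* if there are a cone $\mathcal C$ containing an orthogonal image of $K$ and a unit vector $d\in\mathcal C$ such that

$$d^\top\nabla^2P(\bar x+z)\,d\le-\varepsilon\quad\text{for almost every }z\in\mathcal C\cap\delta\mathbb B^n.$$

If also $\nabla P(\bar x)=0$, then $\bar x$ is a *$(K,\varepsilon,\delta)$-saddle*.

Algorithms are not told $\mathcal C$ or $d$. The point $\bar x$ in (1.2) is a saddle with $K$ a half-space, $\varepsilon=0.005$ and $\delta=0.2$. Integrating along almost every line parallel to $d$ and using continuity, we see that every saddle satisfies

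$$P(\bar x+td)\le P(\bar x)-\varepsilon t^2/2\qquad(0\le t\le\delta).\tag{2.1}$$

**Definition 2.2.** A point $x$ is a *$K$-SOSP with parameters $(\varepsilon_1,\varepsilon,\delta,\rho)$* if $\|\nabla P(x)\|\le\varepsilon_1$ and no point of $x+\rho\mathbb B^n$ is $(K,\varepsilon,\delta)$-concave.

Recall that an $(\varepsilon_1,\varepsilon,\delta)$-Goldstein approximate SOSP satisfies

$$\|\nabla P(x)\|\le\varepsilon_1,\qquad\min_{d\in\mathbb S^n}\max_{A\in\partial^2_\delta P(x)}d^\top Ad\ge-\varepsilon,$$

where $\partial_\delta^2P(x)$ is the convex hull of the Clarke generalized Hessians on $x+\delta\mathbb B^n$. A point violating the second condition is $(K,\varepsilon,\delta)$-concave with $\mathcal C=\mathbb R^n$. Hence every $K$-SOSP is a Goldstein approximate SOSP.

Let $\mathcal A(K)=\{a\in\mathbb S^n:\langle a,z\rangle\ge0\text{ for all }z\in K\}$ be the set of unit normals, and define

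$$\theta:=\operatorname{diam}\mathcal A(K),\qquad\Lambda:=\kappa\ell\theta^2/\varepsilon.$$

The defect $\theta$ places $K$ between a circular cone and a wedge.

**Lemma 2.1.**
1. *For every $a\in\mathcal A(K)$, we have $\{z:\langle a,z\rangle>\theta\|z\|\}\subseteq K$.*
2. *If $\theta>0$, there are orthonormal $a,v$ with $K\subseteq\{z:\langle a,z\rangle>\frac\theta2|\langle v,z\rangle|\}$.*

### 2.2 RANDOMIZED SMOOTHING

SMCN stops at an approximate SOSP of the average of $P$ over a ball of radius $\sigma$. That criterion does not keep a point away from half-space saddles.

**Example 2.1.** Let $P(z)=\frac12\|z\|^2-2z_1^2+4(-z_1-\|z\|/4)_+^2$ near the origin, which is then a half-space saddle. For large $n$ and all small $\sigma$, the ball average has a local minimizer $\sigma z^\star$, where $z^\star$ does not depend on $\sigma$ and $P(\sigma z^\star)>P(0)$.

We use smoothing only to choose individual steps. Write $P_s(z)=\mathbb EP(z+s\xi)$ with $\xi\sim\mathcal N(0,I)$.

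**Lemma 2.2.** *We have $|P_s-P|\le Lns^2/2$. The Hessian*
$$\nabla^2P_s(z)=\mathbb E\nabla^2P(z+s\xi)=s^{-1}\mathbb E[\nabla P(z+s\xi)\xi^\top]$$
*is $(L/s)$-Lipschitz. For $v\in\mathbb S^n$ and $w>0$,*
$$\frac{P_s(z+wv)+P_s(z-wv)}2\le P_s(z)+\frac{w^2}2v^\top\nabla^2P_s(z)v+\frac{Lw^4}{12s^2}.$$

Appendix A contains the proofs for this section.

## 3 ALGORITHMIC FRAMEWORK

In Sections 3 and 4 we assume $\Lambda\le1/3200$. Set

$$\tau=\max\Big\{\frac1{2\sqrt n},\,20\theta\sqrt{L/\varepsilon}\Big\},\qquad R=\frac{\tau\varepsilon\delta}{800L},\qquad\gamma=LR^2,\qquad\rho_\star=\frac{\varepsilon\delta}{25600\,nL},$$

$$\lambda=\sqrt{2\log(16L/\varepsilon)},\qquad s=\frac R{12\lambda\sqrt n},\qquad w=s\sqrt{\varepsilon/L},\qquad\pi_0=\tfrac18e^{-4n\tau^2}.$$

Since $L\le2\kappa\ell$, these choices give

$$\tau\le\tfrac12,\qquad\theta\le\tau/20,\qquad\rho_\star\le\tau R/8,\qquad4n\tau^2\le1+3200n\Lambda.\tag{3.1}$$

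The method has two levels.

- **Inner loop.** Each gradient of $P$ is approximated by running accelerated gradient descent (AGD) on $-f(x,\cdot)$, started at the previous approximate maximizer.
- **Outer loop.** Gradient descent alternates with *trials*. A trial makes a random jump of length $R$ and then walks along directions of negative curvature, with a fair random sign at each step.

One batch of samples provides Hessian estimates on a whole ball. At an *anchor* $z$, draw independent standard Gaussian vectors $\xi_i,\xi_i'$ for $i\le b$, and put $G_i=[\nabla P(z+s\xi_i)-\nabla P(z+s\xi_i')]/s$. Define

$$H(z+s\zeta)=\frac1b\sum_{i=1}^b\min\big\{e,\ e^{\langle\zeta,\xi_i\rangle-\|\zeta\|^2/2}\big\}\,\mathrm{Sym}\big[G_i(\xi_i-\zeta)^\top\big].\tag{3.2}$$

**Lemma 3.1.** *There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $\eta\in(0,\frac12)$, $\beta=c_0/\lambda$ and $b=\lceil C_0(L/\varepsilon)^2n\log(nL/(\varepsilon\eta))\rceil$. Suppose both gradients in $G_i$ have error at most $\varepsilon s/(100(1+\|\xi_i\|))$. Then, with probability at least $1-\eta$,*

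$$\|H-\nabla^2P_s\|\le\varepsilon/8\quad\text{on }z+\beta s\mathbb B^n.\tag{3.3}$$

**Algorithm 1: Martingale escape for NC–SC minimax problems**

Input: $x_0$, $y_0$, $N$, $\eta$. Set $x=x_0$. For $k=1,\dots,N$:

1. Run gradient descent from $x$ with step size $1/L$ to obtain $x_k$ with $\|\nabla P(x_k)\|\le\varepsilon_0:=\min\{\varepsilon_1,LR\}$.
2. Draw $u\sim\mathrm{Unif}(\mathbb S^n)$ and set $z_0=x_k+Ru$.
3. For $j=0,1,\dots$:
   - If $\|z_j-z_0\|\ge\delta/4$, stop the walk.
   - If $j=0$, or if $z_j$ is farther than $\beta s$ from the anchor, make $z_j$ the anchor and draw a new batch.
   - If $\lambda_{\min}(H(z_j))>-5\varepsilon/8$, stop the walk.
   - Take a unit eigenvector $v_j$ for this eigenvalue and set $z_{j+1}=z_j\pm wv_j$, with a fresh fair sign.
4. Let $z_T$ be the last point of the walk. Estimate $P(x_k)-P(z_T)$ to within $\gamma/5$. Set $x=z_T$ if the estimate is at least $3\gamma/10$, and $x=x_k$ otherwise.

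Return $x_k$ for a uniformly random $k\in\{1,\dots,N\}$.

Steps 2–4 form a trial. Appendix C implements Steps 1 and 4 with inexact gradients alone.

## 4 CONVERGENCE RESULTS

### 4.1 PROGRESS OF ONE TRIAL

For the analysis, define the *ideal run* by replacing $H$ with $\nabla^2P_s$ whenever a batch violates (3.3). It agrees with the actual run until the first such batch.

Let $\Gamma$ be the decrease in $P$ realized by a trial. By Step 4, every accepted trial strictly decreases $P$, and

$$\Gamma\ge\max\{0,\ P(x_k)-P(z_T)-\gamma/2\}.\tag{4.1}$$

**Lemma 4.1.** *Consider an ideal trial from a point $x$ with $\|\nabla P(x)\|\le LR$. Condition on $u$, and put $V=\mathbb E\|z_T-z_0\|^2$.*
1. *The walk stops almost surely, $V\le\delta^2$, and the expected number of batches is at most $1+V/(\beta s)^2$.*
2. *$\mathbb E\Gamma\ge\varepsilon V/6-5\gamma/2$.*
3. *Suppose $x$ is within $\rho_\star$ of a $(K,\varepsilon,\delta)$-concave point. Then, for $u$ in a set of probability at least $\pi_0$, we have $V\ge25\gamma/\varepsilon$ and hence $\mathbb E\Gamma\ge\gamma$.*

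*Proof sketch.* With probability at least $\pi_0$, the jump lands at depth about $\tau R$ inside the cone. The walk can stop only after losing most of this depth or travelling distance $\delta/4$. Its component along a normal of the cone is a martingale, so either outcome forces a large mean squared displacement. Each unit of mean squared displacement lowers $\mathbb EP_s$ by $\varepsilon/6$, which repays the cost of the jump. Appendix B gives the full proof.

### 4.2 ORACLE COMPLEXITY

**Theorem 4.1.** *Let $\Lambda\le1/3200$ and $\Delta\ge\max\{P(x_0)-\inf P,\ \varepsilon\delta^2\}$. Run Algorithm 1 with $N=\lceil10\Delta/(\pi_0\gamma)\rceil$ and with $\eta$ as in Appendix C. With probability at least $2/3$, it returns a $K$-SOSP with parameters $(\varepsilon_1,\varepsilon,\delta,\rho_\star)$ within*

$$\widetilde{\mathcal O}\Big(\sqrt\kappa\,\frac{L\Delta}{\varepsilon_1^2}+e^{Cn\Lambda}\sqrt\kappa\,\frac{n^3L^4\Delta}{\varepsilon^5\delta^2}\Big)$$

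*evaluations of $\nabla f$.*

The notation $\widetilde{\mathcal O}$ hides logarithms of the parameters and of $\|y_0-y^\star(x_0)\|$. The second term dominates whenever $\varepsilon_1\ge\varepsilon\rho_\star$. Taking $\theta=0$ gives a stronger stationarity property than SMCN certifies, with a smaller bound.

**Corollary 4.1.** *Let $K$ be a half-space, fix $\Delta$, and let $\varepsilon_1=\delta=\varepsilon$ be small. With probability at least $2/3$, a $K$-SOSP with parameters $(\varepsilon,\varepsilon,\varepsilon,\rho_\star)$ is found within $\widetilde{\mathcal O}(\kappa^{4.5}\ell^4n^3\varepsilon^{-7})$ gradient calls.*

## 5 LOWER BOUND

The exponential factor in Theorem 4.1 is necessary, including its dependence on $\kappa$.

**Theorem 5.1.** *Let $0<\mu\le\ell$, $\varepsilon\le10^{-10}\ell$ and $\delta>0$, and let $K$ have defect $\theta>0$. Consider any randomized algorithm that makes at most $Q$ oracle calls and outputs $\widehat x$. There is an $f$ satisfying Assumption 2.1, with $m\le n$, such that:*
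1. *the origin is a $(K,\varepsilon,\delta)$-saddle, $y^\star(0)=0$, and $P(0)-\inf P\le300\varepsilon\delta^2$;*
2. *with probability at least $1-4(Q+1)\exp(-cn\min\{1,\Lambda\})$,*
$$P(\widehat x)\ge P(0)+\varepsilon\|\widehat x\|^2\quad\text{and}\quad\|\nabla P(\widehat x)\|\ge\varepsilon\|\widehat x\|.$$

*On this event, $\widehat x$ is not a $K$-SOSP with parameters $(\varepsilon_1,\varepsilon,\delta,\rho)$ for any $\varepsilon_1\le\varepsilon\rho$.*

*Proof sketch.* Start with a function that has a strict global minimum at $0$ but is concave in the first coordinate $t$ near the hyperplane $\{t=0\}$. Take a wedge of the form $\{\langle a,z\rangle>\mathrm{const}\cdot|t|\}$ with random $a$. Each of its points is either near that hyperplane or unusually correlated with $a$. At points of the first kind, negative curvature is already present. We add it at points of the second kind, which queries are unlikely to find. Finally, we stretch the block containing $a$ by a factor of order $\sqrt{\kappa\ell/\varepsilon}$, which flattens the wedge. The inner maximization produces this stretch while $f$ stays $\ell$-smooth. Appendix D gives the full proof.

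For $\rho=\rho_\star$, $\varepsilon_1=\varepsilon\rho_\star$ and $\Delta\ge300\varepsilon\delta^2$, Theorems 4.1 and 5.1 concern the same task. The comparison is simplest for escape from a given saddle. Let $\mathcal Q(K)$ be the least worst-case number of calls with which a randomized algorithm finds a point with $P(x)<P(\bar x)$, with probability at least $2/3$ on every instance. The algorithm is given the parameters, a $(K,\varepsilon,\delta)$-saddle $\bar x$, and $y^\star(\bar x)$.

**Theorem 5.2.** *Let $\varepsilon\le10^{-10}\ell$. For every cone $K\neq\mathbb R^n$,*

$$\tfrac16e^{cn\min\{1,\Lambda\}}-1\ \le\ \mathcal Q(K)\ \le\ \Big(\frac{n\kappa\ell}\varepsilon\Big)^{C}\cdot\begin{cases}e^{Cn\Lambda},&\Lambda\le1/3200,\\(25\ell/\varepsilon)^{n/2},&\text{for every }\Lambda.\end{cases}$$

*In particular, for fixed $\ell/\varepsilon$, we have $\log(1+\mathcal Q(K))=\Theta(n\min\{1,\kappa\theta^2\})$ up to an additive $\mathcal O(\log(n\kappa))$.*

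The proof is in Appendix E.

## 6 CONCLUSION

Under a Lipschitz gradient alone, saddles with negative curvature on a half-space can be avoided at polynomial cost. For small $\varepsilon/\ell$ and $\Lambda$, passing to a convex cone of defect $\theta$ costs $\exp(\Theta(n\kappa\ell\theta^2/\varepsilon))$, up to polynomial factors.

Three points remain unresolved. We have not determined the optimal polynomial factor. For $\Lambda>1/3200$, the exponents in Theorem 5.2 differ by a factor of order $\log(\ell/\varepsilon)$. Finally, the lower bound for $K$-SOSPs needs a margin $\rho\ge\varepsilon_1/\varepsilon$, although the lower bound for escape needs none.

## REFERENCES

Anonymous. Finding second-order stationary points of nonconvex–strongly-concave minimax problems under weaker smoothness assumption. Submission to ICLR 2027, 2026.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

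D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. arXiv:1912.07146, 2019.

J. Guan and A. M.-C. So. On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs. arXiv:2607.24122, 2026a.

J. Guan and A. M.-C. So. On the hardness of deterministic second-order optimization of functions with Lipschitz gradients. arXiv:2607.24120, 2026b.

G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.

M. Lei, T. K. Pong, M.-C. Yue, L. Zeng, and H. Zhang. A Gaussian smoothing-based zeroth-order method for Goldstein second-order stationarity. arXiv:2607.21258, 2026.

H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. arXiv:2104.08708, 2021.

S. Li and S. J. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841, 2023.

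T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

L. Luo, Y. Li, and C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. In *NeurIPS*, 2022.

M. Simchowitz, A. El Alaoui, and B. Recht. On the gap between strict-saddles and true convexity: An Ω(log d) lower bound for eigenvector approximation. arXiv:1704.04548, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Yun, S. Sra, and A. Jadbabaie. Efficiently testing local optimality and escaping saddles for ReLU networks. In *ICLR*, 2019.

S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. arXiv:2103.15888, 2021.

## A SUPPORTING RESULTS

### A.1 Proof of Lemma 2.1

(1) If $\langle a,z\rangle>\theta\|z\|$, then $\langle a',z\rangle>0$ for every $a'\in\mathcal A(K)$. By the bipolar theorem, $z\in\overline K$. The set of such $z$ is open, so it lies in $\operatorname{int}\overline K=K$.

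(2) Write two normals at distance $\theta$ as $a\cos\varphi\pm v\sin\varphi$, where $a,v$ are orthonormal, $0<\varphi\le\pi/2$ and $\sin\varphi=\theta/2$. Both are strictly positive on the open set $K$. Hence $\cos\varphi>0$, and $\langle a,z\rangle>\tan\varphi\,|\langle v,z\rangle|\ge\frac\theta2|\langle v,z\rangle|$ on $K$. □

### A.2 Proof of Lemma 2.2

The first bound follows from $L$-smoothness. The Hessian formulas follow by differentiating under the expectation and integrating by parts; see also Lei et al. (2026, Theorems 3.1 and 3.2).

Let $\psi=v^\top\nabla^2P(z+s\xi)v$, so that $|\psi|\le L$. The first two derivatives of $v^\top\nabla^2P_s(z)v$ along a unit vector $v'$ are

$$\mathbb E[\psi\langle v',\xi\rangle]/s\quad\text{and}\quad\mathbb E[\psi(\langle v',\xi\rangle^2-1)]/s^2.$$

Their absolute values are at most $L/s$ and $2L/s^2$. The first bound gives the Lipschitz constant. The second gives the last inequality by a fourth-order Taylor expansion. □

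### A.3 Proof of Example 2.1

For small $\sigma$ the claim is local, so we may use the formula on all of $\mathbb R^n$. The function is smooth by the proof of Lemma D.1, and $\partial_{11}P=-3$ on $\{z_1>0\}$. The inequality

$$z_1^2\le\|z\|^2/8+2(|z_1|-\|z\|/4)_+^2\tag{A.1}$$

gives $P\ge\|z\|^2/4$ on $\{z_1\le0\}$. Hence the average $\overline P$ over the unit ball attains a minimum on this half-space, say at $z^\star$.

Averaging adds a constant $k_n$ to the quadratic part of $P$, so $\overline P\ge k_n$ on $\{z_1=0\}$. For $u$ uniform in $\mathbb B^n$, we have $u_1\to0$ and $\|u\|\to1$ in probability as $n\to\infty$. Bounded convergence gives $\overline P(-e_1/8)=k_n-3/128+o(1)$. For large $n$, therefore, $z^\star_1<0$, so $z^\star$ is a local minimizer of $\overline P$ and $P(z^\star)>0$. Homogeneity gives the claim for radius $\sigma$. □

### A.4 Proof of Lemma 3.1

Gradient errors change (3.2) by at most $2e\varepsilon/100<\varepsilon/16$. It remains to prove accuracy $\varepsilon/16$ with exact gradients. We use Gaussian concentration, Bernstein's inequality and volumetric net bounds (Vershynin, 2018).

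*Bias.* Fix $\|\zeta\|\le\beta$. The weight $\omega=e^{\langle\zeta,\xi\rangle-\|\zeta\|^2/2}$ is the density of $\mathcal N(\zeta,I)$ relative to $\mathcal N(0,I)$. Lemma 2.2 and the independence of $\xi'$ give

$$\mathbb E[\omega\,G(\xi-\zeta)^\top]=\nabla^2P_s(z+s\zeta).$$

For a unit vector $v$, the variable $\langle v,G\rangle$ is a centered $\sqrt2L$-Lipschitz function of $(\xi,\xi')$. Its sub-Gaussian norm is therefore $\mathcal O(L)$. The sub-Gaussian norm of $\langle v,\xi-\zeta\rangle$ is $\mathcal O(1)$, and $\mathbb E\omega^4\le e^6$.

Truncation occurs only if $\langle\zeta,\xi\rangle>1$, which has probability at most $e^{-1/(2\beta^2)}=(\varepsilon/(16L))^{1/c_0^2}$. Hölder's inequality with four factors bounds the bias by $CL(\varepsilon/(16L))^{1/(4c_0^2)}$. This is at most $\varepsilon/64$ for small $c_0$.

*Deviation at a fixed $\zeta$.* Each summand of $v^\top Hv$ has sub-exponential norm $\mathcal O(L)$. Bernstein's inequality and a $\frac14$-net of $\mathbb S^n$ give

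$$\mathbb P\{\|H-\mathbb EH\|>\varepsilon/64\}\le2\cdot9^ne^{-cb\varepsilon^2/L^2}.$$

*Uniformity.* As a function of $\zeta$, the estimator has Lipschitz constant at most $\frac eb\sum_i\|G_i\|(1+(1+\|\xi_i\|)^2)$. By Markov's inequality, this is at most $CLn^{3/2}/\eta$ with probability at least $1-\eta/2$. The target is $L$-Lipschitz in $\zeta$.

A net of $\beta\mathbb B^n$ with mesh $c\varepsilon\eta/(Ln^{3/2})$ therefore adds error at most $\varepsilon/64$. It has $\exp(\mathcal O(n\log(nL/(\varepsilon\eta))))$ points. A union bound completes the proof when $C_0$ is large. □

## B PROOF OF LEMMA 4.1

**Part 1.** Because the signs are fair, the stopped processes $z_j$ and $\|z_j-z_0\|^2-jw^2$ are martingales. Also, $\|z_j-z_0\|\le\delta/4+w\le\delta/2$ for $j\le T$. Optional stopping gives

$$\mathbb Ez_T=z_0,\qquad V=w^2\,\mathbb ET\le\delta^2.\tag{B.1}$$

Consider the increments of the walk between successive anchor times, each time truncated at $T$. These increments are orthogonal in $L^2$, so their expected squared lengths sum to $V$. Every batch after the first requires an increment longer than $\beta s$. This proves the bound on batches.

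**Part 2.** At every step, $v_j^\top\nabla^2P_s(z_j)v_j\le-5\varepsilon/8+\varepsilon/8=-\varepsilon/2$. By Lemma 2.2 and $w^2=s^2\varepsilon/L$, the conditional expected change in $P_s$ is at most

$$-\varepsilon w^2/4+\varepsilon w^2/12=-\varepsilon w^2/6.$$

Thus $\mathbb EP_s(z_T)\le P_s(z_0)-\varepsilon V/6$. Smoothness gives $P(z_0)\le P(x)+3\gamma/2$, and $Lns^2\le\gamma/2$. Hence

$$\mathbb EP(z_T)\le P(x)+2\gamma-\varepsilon V/6.$$

Now apply (4.1).

**Part 3.** Translate the concave point to the origin. By Lemma 2.1, there is a unit vector $a$ with $\{z:\langle a,z\rangle>\theta\|z\|\}\subseteq\mathcal C$.

*The jump.* Write $u=g/\|g\|$ with $g$ standard Gaussian. The event $\langle a,g\rangle\ge2\tau\sqrt n$ has probability at least $\frac14e^{-4n\tau^2}$. Independently, the component of $g$ orthogonal to $a$ has squared norm at most $2n$ with probability at least $\frac12$. On both events, $\langle a,u\rangle\ge2\tau/\sqrt{4\tau^2+2}\ge\tau$. So $\mathbb P\{\langle a,u\rangle\ge\tau\}\ge\pi_0$. Fix such a $u$. By (3.1),

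$$\langle a,z_0\rangle\ge7\tau R/8,\qquad\|z_0\|\le2R.\tag{B.2}$$

*Where the walk can stop.* We claim that the eigenvalue test never stops the walk at a point $z$ with

$$\|z\|\le\delta/2,\qquad\langle a,z\rangle\ge\theta\|z\|+\tau R/4.\tag{B.3}$$

Except with probability $2e^{-\lambda^2/2}=\varepsilon/(8L)$, a standard Gaussian $\xi$ satisfies $\langle a,\xi\rangle\ge-\lambda$ and $\|\xi\|\le\sqrt n+\lambda$. Using $1\le2\tau\sqrt n$ and (3.1), we have

$$s(\lambda+\theta\sqrt n+\theta\lambda)<3s\lambda\tau\sqrt n=\tau R/4,\qquad s(\sqrt n+\lambda)\le R/6.$$

For such $\xi$, it follows that $z+s\xi\in\mathcal C\cap\delta\mathbb B^n$. Consequently,

$$d^\top\nabla^2P_s(z)d\le-\varepsilon+(L+\varepsilon)\frac\varepsilon{8L}\le-\frac{3\varepsilon}4.$$

Thus $\lambda_{\min}(H(z))\le-5\varepsilon/8$, which proves the claim.

*Optional stopping.* Let $D=\|z_T-z_0\|$. If $D<\delta/4$, the eigenvalue test stopped the walk, and $\|z_T\|\le D+2R\le\delta/2$. The second condition in (B.3) must then fail. With (B.2) and $2\theta\le\tau/10$, this gives

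$$\langle a,z_T-z_0\rangle\le\theta(D+2R)+\frac{\tau R}4-\frac{7\tau R}8\le\theta D-\frac{\tau R}2.$$

If $D\ge\delta/4$, then $\langle a,z_T-z_0\rangle+\tau R/2\le2D\le8D^2/\delta$. In both cases,

$$\langle a,z_T-z_0\rangle+\tau R/2\le\theta D+8D^2/\delta.$$

Taking expectations and using (B.1), we obtain

$$\tau R/2\le\theta\sqrt V+8V/\delta.$$

One of the two terms on the right is at least $\tau R/4$. If it is the first, then $V\ge\tau^2R^2/(16\theta^2)\ge25\gamma/\varepsilon$. If it is the second, then $V\ge\tau R\delta/32=25\gamma/\varepsilon$. Part 2 now gives $\mathbb E\Gamma\ge\gamma$. □

## C PROOF OF THEOREM 4.1

**Implementation.** In Step 1, use approximate gradients $\widetilde g$ with error at most $\varepsilon_0/4$, and stop once $\|\widetilde g\|\le3\varepsilon_0/4$. Each step taken lowers $P$ by at least $\|\widetilde g\|^2/(6L)$. Since $P$ never increases along the outer iterates, the total number of steps is

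$$\mathcal O(L\Delta/\varepsilon_0^2)=\mathcal O(L\Delta/\varepsilon_1^2+N).$$

In Step 4, integrate $\nabla P$ along $[x_k,z_T]$ by a Riemann sum with $J=\lceil5\|z_T-x_k\|^2/R^2\rceil$ terms. The discretization error is at most $L\|z_T-x_k\|^2/(2J)\le\gamma/10$. Gradient errors of size $\gamma/(10\delta)$ add at most $\gamma/10$. By (B.1), $\mathbb EJ\le6+5V/R^2$.

**Correctness of the ideal run.** The realized decreases are nonnegative and satisfy $\sum_k\Gamma_k\le\Delta$. Lemma 4.1(3) yields

$$\pi_0\gamma\sum_{k=1}^N\mathbb P\{x_k\text{ is not a }K\text{-SOSP}\}\le\Delta.$$

The output therefore fails with probability at most $1/10$.

**Number of batches.** By Lemma 4.1(2) and $\Delta\le N\gamma/10$,

$$\sum_k\mathbb EV_k\le\frac6\varepsilon\Big(\Delta+\frac52N\gamma\Big)\le\frac{16N\gamma}\varepsilon.$$

The ideal run thus draws, in expectation, at most

$$B:=N+\frac{16N\gamma}{\varepsilon\beta^2s^2}=\mathcal O\Big(\frac{Nn\lambda^4L}\varepsilon\Big)$$

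batches. Set $\eta=1/(10B)$. Conditionally on the past, each batch violates (3.3) with probability at most $\eta$. Hence the actual and ideal runs differ with probability at most $1/10$.

**Cost.** The expected number of evaluations of $\nabla P$ in the ideal run is $\mathcal O(L\Delta/\varepsilon_1^2+Bb)$. This includes Step 4, since $\beta s\le R$. By (3.1) and $\tau^2\ge1/(4n)$,

$$N=\mathcal O\big(e^{3200n\Lambda}nL\Delta/(\varepsilon\delta)^2\big),\qquad Bb=\widetilde{\mathcal O}\big(e^{Cn\Lambda}n^3L^4\Delta\,\varepsilon^{-5}\delta^{-2}\big).$$

The term $n\Lambda$ in $\log(1/\eta)$ has been absorbed into $e^{Cn\Lambda}$.

To evaluate $\nabla P(x)$ with error $\nu$, run AGD until $\|\nabla_yf\|\le\nu/\kappa$. From initial distance $r$ to $y^\star(x)$, this takes $\mathcal O(\sqrt\kappa\log(2+\kappa\ell r/\nu))$ calls (Luo et al., 2022, Lemma 5). Gradient steps have length at most $\sqrt{6\Delta/L}$. Each evaluation point in a trial lies within $\delta$ of $x_k$, apart from its Gaussian perturbation. Since $y^\star$ is $\kappa$-Lipschitz, warm starts give expected cost $\widetilde{\mathcal O}(\sqrt\kappa)$ per evaluation.

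By Markov's inequality, the ideal run exceeds ten times its expected cost with probability at most $1/10$. The three failure probabilities sum to less than $1/3$. □

## D PROOF OF THEOREM 5.1

### D.1 A building block

For a nonzero orthogonal projection $\Pi$ and $0<\alpha\le\frac14$, define

$$\Psi_{\Pi,\alpha}(z)=\tfrac12(\|\Pi z\|-\alpha\|z\|)_+^2.$$

**Lemma D.1.** *The function $\Psi=\Psi_{\Pi,\alpha}$ has a Lipschitz gradient. Both $\Psi$ and $\nabla\Psi$ vanish where $\|\Pi z\|\le\alpha\|z\|$. Almost everywhere,*
$$-4\alpha I\preceq\nabla^2\Psi\preceq\Pi+4\alpha I.$$
*Where $\|\Pi z\|>2\alpha\|z\|$, we also have $\nabla^2\Psi\succeq\frac12\Pi-4\alpha I$.*

*Proof.* Put $\psi=\|\Pi z\|-\alpha\|z\|$. On $\{\psi>0\}$, let $n_1=\Pi z/\|\Pi z\|$ and $n_2=z/\|z\|$. There, $\nabla\Psi=\psi(n_1-\alpha n_2)$ and

$$\nabla^2\Psi=(n_1-\alpha n_2)(n_1-\alpha n_2)^\top+\frac\psi{\|\Pi z\|}(\Pi-n_1n_1^\top)-\frac{\alpha\psi}{\|z\|}(I-n_2n_2^\top).$$

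This differs in norm by at most $3\alpha+\alpha^2\le4\alpha$ from

$$n_1n_1^\top+\frac\psi{\|\Pi z\|}(\Pi-n_1n_1^\top),$$

which lies between $\frac\psi{\|\Pi z\|}\Pi$ and $\Pi$. The gradient extends continuously by zero to $\{\psi\le0\}$, so it is globally Lipschitz. The set $\{\psi=0\}$ has measure zero, and the bounds follow. □

### D.2 The primal function

Let $k=\lfloor(n-1)/2\rfloor\ge n/4$. Write points as $(t,p,q)\in\mathbb R\times\mathbb R^k\times\mathbb R^{n-1-k}$. Draw independent uniform unit vectors $a$ in the $p$-block and $u$ in the $q$-block. Set

$$\Pi=aa^\top+uu^\top,\qquad\chi=10^{-5}\sqrt{\kappa\ell/\varepsilon}\ge1,\qquad\alpha=\min\{10^{-4},\ \chi\theta/16\}.$$

For $z=(t,p,q)$, define

$$g_0(z)=\tfrac12\|z\|^2-2t^2+4(|t|-\|z\|/4)_+^2,\qquad g=g_0-48\Psi_{\Pi,\alpha},$$

$$h_0=g_0+60\|p\|^2,\qquad h=g+60\|p\|^2.$$

With $S(t,p,q)=(t,\chi p,q)$ and $\phi(x)=60(\|x\|-\delta)_+^2$, let

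$$P(x)=5\varepsilon[h(Sx)+\phi(x)],\qquad P_0(x)=5\varepsilon[h_0(Sx)+\phi(x)].$$

The reference function $P_0$ does not depend on $(a,u)$.

**Regularity.** Lemma D.1 gives $-11I\preceq\nabla^2g_0\preceq9I+4e_1e_1^\top$ almost everywhere. It follows that $g_0$ and $g$ are $60$-smooth. Hence $h_0$ and $h$ are $180$-smooth, and they are $60$-strongly convex in $p$. The function $\phi$ is $120$-smooth.

**Initial gap.** We have $P(0)=0$ and $\nabla P(0)=0$. Since $g(z)\ge-30\|z\|^2$,

$$h(Sx)\ge-30(t^2+\|q\|^2)\ge-30\|x\|^2.$$

The minimum of $-30r^2+60(r-\delta)_+^2$ over $r\ge0$ is $-60\delta^2$. Thus $P\ge-300\varepsilon\delta^2$.

**The reference function.** By (A.1), $h_0(z)\ge\|z\|^2/4$. The function $h_0$ is homogeneous of degree two, $\|Sx\|\ge\|x\|$, and $\langle\nabla\phi(x),x\rangle\ge0$. With Euler's identity, this gives

$$P_0(x)\ge\varepsilon\|x\|^2,\qquad\langle\nabla P_0(x),x\rangle\ge\varepsilon\|x\|^2.\tag{D.1}$$

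**The origin is a saddle of $P$.** Let $W=\{z:\langle a,z\rangle>8\alpha|t|\}$ and $d_0=e_1+u$. Almost every $z\in W$ falls under one of two cases.

- If $|t|<\|z\|/4$, then $d_0^\top\nabla^2g_0d_0=-2$. Lemma D.1 gives $d_0^\top\nabla^2g\,d_0\le-2+384\alpha\le-1$.
- If $|t|\ge\|z\|/4$, then $\|\Pi z\|\ge\langle a,z\rangle>2\alpha\|z\|$. Lemma D.1 gives $d_0^\top\nabla^2g\,d_0\le22-48(\frac12-8\alpha)\le-1$.

The vector $d_1=d_0+a/400$ lies in $W$. Since $d_0$ has no $p$-component, almost everywhere on $W$ we have

$$d_1^\top\nabla^2h\,d_1\le-1+\frac{120\sqrt2}{400}+\frac{180}{400^2}\le-\frac12.$$

Put $\mathcal C=S^{-1}W$ and $d=S^{-1}d_1/\|S^{-1}d_1\|\in\mathcal C$. We have $\|S^{-1}d_1\|^2\le5/2$, and $\phi=0$ on $\delta\mathbb B^n$. Therefore $d^\top\nabla^2P\,d\le-\varepsilon$ almost everywhere on $\mathcal C\cap\delta\mathbb B^n$.

Finally, $\mathcal C=\{x:\langle a,x\rangle>(8\alpha/\chi)|t|\}$ and $8\alpha/\chi\le\theta/2$. By Lemma 2.1(2), $\mathcal C$ contains an orthogonal image of $K$.

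### D.3 The minimax objective

**Case $\kappa<10^6$.** The smoothness constant of $P$ is at most $5\varepsilon(180\chi^2+120)\le1500\varepsilon\chi^2\le\ell$. Take $m=1$ and $f(x,y)=P(x)-\mu y^2/2$.

**Case $\kappa\ge10^6$.** For $v\in\mathbb R^k$, define

$$F(t,v,q)=\min_{p'\in\mathbb R^k}\{h(t,p',q)-\langle v,p'\rangle\}.$$

The minimizer $p^\star(t,v,q)$ is the unique solution of $\nabla_ph(t,p^\star,q)=v$. By strong convexity, it is Lipschitz with constant at most $181/60<4$. Hence

$$\nabla F=\big(\partial_th(t,p^\star,q),\ -p^\star,\ \nabla_qh(t,p^\star,q)\big)\tag{D.2}$$

is $1000$-Lipschitz. The function $-F(t,\cdot,q)$ is the conjugate of a convex $180$-smooth function. So $F$ is $\frac1{180}$-strongly concave in $v$, and

$$\max_v\{F(t,v,q)+\langle v,p\rangle\}=h(t,p,q).$$

Take $m=k$ and $r=6\sqrt{\mu/\varepsilon}$. For $x=(t,p,q)$, set

$$f(x,y)=5\varepsilon\big[F(t,ry,q)+r\chi\langle y,p\rangle+\phi(x)\big].$$

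Then $\max_yf(x,y)=P(x)$, and the strong concavity modulus is at least $5\varepsilon r^2/180=\mu$. The smoothness constant is at most

$$5\varepsilon[1000(1+r^2)+r\chi+120]=5600\varepsilon+180000\mu+3\cdot10^{-4}\ell\le\ell.$$

Since $p^\star(0,0,0)=0$, we have $y^\star(0)=0$, as in the first case. This proves part 1 of the theorem for every $(a,u)$.

### D.4 Indistinguishability

Construct $f_0$ from $h_0$ in the same way. Call a point $z$ *exposed* if $\|\Pi z\|>\alpha\|z\|$. At every unexposed point, $h=h_0$ and $\nabla h=\nabla h_0$.

To each query $(x,y)$, assign a *probe* that does not depend on $(a,u)$. In the first case the probe is $Sx$. In the second it is $(t,p_0^\star(t,ry,q),q)$, where $p_0^\star$ is the minimizer for $h_0$.

If the probe is unexposed, then $f$ and $f_0$ return the same answer. This is immediate in the first case. In the second, $p_0^\star$ also solves $\nabla_ph(t,\cdot,q)=ry$, so $p^\star=p_0^\star$. The values then agree, and the gradients agree by (D.2).

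A fixed point $z=(t,p,q)$ can be exposed only if $|\langle a,z\rangle|>\alpha\|p\|$ or $|\langle u,z\rangle|>\alpha\|q\|$. A spherical cap $\{v_1\ge\alpha\}$ in $\mathbb R^k$ has normalized measure at most $e^{-k\alpha^2/2}$ (Ball, 1997, Lemma 2.2). So $z$ is exposed with probability at most $4e^{-k\alpha^2/2}$.

Fix the algorithm's random seed and run it on $f_0$. Its probes and the point $S\widehat x$ do not depend on $(a,u)$. With probability at least $1-4(Q+1)e^{-k\alpha^2/2}$, none of them is exposed. By induction, the run on $f$ is then identical to the run on $f_0$. Moreover, $P$ and $P_0$ have the same value and gradient at $\widehat x$. The two inequalities in part 2 now follow from (D.1).

Averaging over the seed gives one pair $(a,u)$ for which the probability bound holds. Finally,

$$k\alpha^2/2\ge\frac n8\min\Big\{10^{-8},\ \frac{10^{-10}\Lambda}{256}\Big\}\ge cn\min\{1,\Lambda\}.$$

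For the last assertion, suppose $\|\nabla P(\widehat x)\|\le\varepsilon_1\le\varepsilon\rho$ on this event. Then $\|\widehat x\|\le\rho$, so $\widehat x$ lies within $\rho$ of the saddle at the origin. □

## E PROOF OF THEOREM 5.2

**Lower bound.** The bound is trivial for $\theta=0$. Otherwise, Theorem 5.1 requires $4(Q+1)e^{-cn\min\{1,\Lambda\}}\ge2/3$.

**Upper bound for $\Lambda\le1/3200$.** Run independent trials from $\bar x$, and return the first accepted point. In an ideal trial, $\mathbb E\Gamma\ge\pi_0\gamma$ by Lemma 4.1. Also $\Gamma\le L\delta^2$, because $\nabla P(\bar x)=0$ and $\|z_T-\bar x\|\le\delta$. Each trial is therefore accepted with probability at least $\pi_0R^2/\delta^2$.

With $M=\lceil3\delta^2/(\pi_0R^2)\rceil$ trials, the failure probability is below $1/10$. The expected number of batches is at most $B=M(1+\delta^2/(\beta s)^2)$. As in Appendix C, set $\eta=1/(10B)$ and abort at ten times the bound on the expected cost. The ratios $\delta/R$ and $\delta/(\beta s)$ are polynomially bounded in $n$ and $L/\varepsilon$, and $1/\pi_0\le8e^{1+3200n\Lambda}$. This gives the stated bound.

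**Upper bound for every $\Lambda$.** Take a $\frac12\sqrt{\varepsilon/\ell}$-net of $\mathbb S^n$ with at most $(25\ell/\varepsilon)^{n/2}$ points. For each $d'$ in the net, minimize

$$P(x)+\ell\|x-\bar x-\delta d'\|^2$$

to accuracy $\varepsilon\delta^2/8$. This function is $\ell$-strongly convex and $(L+2\ell)$-smooth, and its minimizer lies within $2\delta$ of $\bar x$. Each minimization therefore takes $\mathrm{poly}(\kappa\ell/\varepsilon)$ calls.

For the net point closest to $d$, inequality (2.1) bounds the minimum by $P(\bar x)-\varepsilon\delta^2/4$. So some candidate has value at most $P(\bar x)-\varepsilon\delta^2/8$. Evaluate $P$ at all candidates to accuracy $\varepsilon\delta^2/32$ and return the best one. Its value is below $P(\bar x)$. □
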